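\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={15cm,24cm},centering]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ls}{\leqslant}
\newcommand{\gs}{\geqslant}
\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\St}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\artanh}{artanh}

\title{Asymptotically minimal storage for non-amplifying control\\ of cascades of 2$\times$2 nonlinear hyperbolic systems\\ with application to Saint-Venant equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

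\maketitle

\begin{abstract}
\noindent Holding the level exactly constant in every pool of a river can amplify flow variations from one pool to the next. We determine how far the levels must be allowed to move in order to prevent this. We consider $n$ identical subcritical $2\times2$ hyperbolic systems in cascade, initially at steady state, with an inflow disturbance of size $\e$ in $C^3$. A control is admissible if the solution stays classical and $O(\e)$-close to the steady state in $C^1$, the gate flows deviate by at most $\e$, and their total variation is amplified by at most a fixed factor. Suppose that perfect level control amplifies low frequencies. Under two sign conditions, which hold for a horizontal Saint-Venant channel with friction, we prove that the least total storage used by an admissible control is
\[
\frac{4\nu}{c}\,\artanh\Big(\erf\frac{c\,\e\sqrt n}{2\sqrt\nu}\Big)+o\big(\e\sqrt n+\e^2n\big)
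\]
as $\e\to0$ and $n\to\infty$ at arbitrary relative rates. Here $\nu$ and $c$ are explicit constants of a single pool. For $c\neq0$ the cost grows first like $\e\sqrt n$ and then, through a nonlinear effect, like $\e^2n$. The lower bound holds even for centralized controls that know the future. It is attained by an explicit causal feedforward controller which never increases the peaks or the total variation of the flow. We also show that overestimating the friction in the ideal controller, a remedy proposed earlier, worsens the low-frequency amplification of the linearized cascade.
\end{abstract}

\section{Introduction}

A navigable river is a chain of pools separated by gates, and it is operated with two objectives. The levels should stay constant, and variations of the flow rate should not grow as they travel downstream. The second objective is a form of string stability. The two compete, because a pool can only modify a flow variation by storing or releasing water.

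Bastin, Coron and Hayat \cite{BCH} showed that the first objective can be met perfectly. For a general class of $2\times2$ nonlinear hyperbolic systems, they built a causal feedforward controller that makes the level at the gate insensitive to the inflow. They also observed, in a simulation with two pools, that this controller amplifies the flow oscillations. They proposed to give up some accuracy on the levels by overestimating the friction in the controller. This leaves a basic question: \textit{how much accuracy has to be given up, whatever the controller?}

In this paper we answer this question asymptotically, with the exact constant, for small smooth disturbances and long cascades of identical pools starting from steady state. The cost is the sum over the pools of the level range multiplied by an effective pool surface. It represents the volume that has to be set aside for regulation. The optimization is over all controls that produce small classical solutions and do not amplify the flow, in the sense of Section 2.

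Trade-offs between local regulation and error propagation are known for linear canal models. The closest result is due to Li, Cantoni and Weyer \cite{LCW}, who show that decentralized feedback with steady-state load rejection amplifies level errors upstream. For vehicle strings, obstructions to string stability are given in \cite{SPH,MB} for linear controllers and in \cite{FS} for nonlinear ones. These results rely on restrictions on the information available to the controllers. Sufficient conditions for string stability can be found in \cite{SC,KTP}, and PI stabilization of a given finite Saint-Venant cascade in \cite{HHS}. Our viewpoint is different. We place no restriction on information, we keep the nonlinear partial differential equations, and we look for matching upper and lower bounds. To our knowledge, no such bounds were known for this problem, even after linearization.

Several classical ideas are used. Storage is measured through cumulative flows, as in mass-curve analysis \cite{Kle}. Slow flood waves are described by a kinematic wave with a diffusive correction \cite{LW}, which we treat with the Cole--Hopf transformation \cite{Hopf,Cole}. The controller contains a cascade of linear reservoirs \cite{Nash} and exploits the variation-diminishing property of exponential kernels \cite{HW}. The particular feature here is that perfect level control can make the diffusion \textit{negative}. The optimal controller smooths the inflow beforehand, so that this ill-posed evolution can then be followed at negligible cost. This is reminiscent of quasi-reversibility \cite{LL}.

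The problem is defined in Section 2. In Section 3 we study a single pool and relate its level to its volume and its outflow. Section 4 contains the main results: the lower bound (Theorem \ref{thlow}), a causal controller that attains it (Theorem \ref{thup}), and the resulting law (Theorem \ref{thmain}). In Section 5 we compute the constants for the Saint-Venant equations and revisit the example and the remedy of \cite{BCH}.

\section{The minimal storage problem}

We consider $n$ identical pools described, for $x\in[0,L]$ and $i=1,\dots,n$, by
\begin{equation}\label{sys}
\p_tH_i+\p_xQ_i=0,\qquad \p_tQ_i+\p_x f(H_i,Q_i)+g(H_i,Q_i)=0 .
\end{equation}
The functions $f$ and $g$ are $C^\infty$ near a smooth steady state $(H^*(x),Q^*)$. As in \cite{BCH}, we denote by $a(x)$, $b(x)$, $\tilde a(x)$, $\tilde b(x)$ the values of $\p_Hf$, $\p_Qf$, $\p_Hg$, $\p_Qg$ at this steady state. We assume throughout that it is \textit{subcritical}, that is $a>0$ on $[0,L]$. One characteristic velocity is then positive and the other is negative.

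The pools are connected by
\begin{equation}\label{bc}
Q_i(t,0)=Q^*+q_{i-1}(t),\qquad Q_i(t,L)=Q^*+q_i(t),\qquad q_0=d,
\end{equation}
where $d$ is the measured disturbance. The position of the $i$-th gate is given by a gate law $U_i(t)=\beta(H_i(t,L),Q_i(t,L))$. We write
\[
z_i=(u_i,v_i)=(H_i-H^*,\,Q_i-Q^*),\qquad h_i(t)=u_i(t,L),\qquad \Phi_i(t)=\int_0^tq_i(s)\,ds .
\]
Thus $h_i$ is the level error at the gate and $\Phi_i$ is the cumulative flow. All these functions vanish for $t\ls0$. We write $\|\cdot\|$ for the sup norm, $\osc F=\sup F-\inf F$, and $\TV(q)=\int_\real|q'|$.

The class of disturbances is, in an arbitrary fixed unit of time,
\[
\mathcal D_\e=\big\{d\in C^\infty(\real):\ d(t)=0\text{ for }t\ls0,\quad \|d^{(j)}\|\ls\e\text{ for }0\ls j\ls3\big\}.
\]
A \textit{policy} is any map which assigns to each $d\in\mathcal D_\e$ a global $C^1$ solution of \eqref{sys}, \eqref{bc} equal to the steady state for $t\ls0$. No causality, continuity or structure is required. Every feedback or feedforward law that produces such solutions defines a policy. Given $M\gs1$, a policy is \textit{$M$-admissible} if, for all $d\in\mathcal D_\e$ and all $i$,
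\begin{enumerate}
\item[(c1)] $\|q_i\|\ls\e$;
\item[(c2)] $\TV(q_i)\ls M\,\TV(d)$;
\item[(c3)] $\|z_i\|+\|\p_tz_i\|\ls M\e$.
\end{enumerate}
Condition (c1) keeps the flow within the range allowed for the inflow. Condition (c2) prevents oscillations from building up, and (c3) is string stability of the state in the $C^1$ norm. The \textit{level range} of pool $i$ and the \textit{storage} used by the policy are
\begin{equation}\label{cost}
R_i=\sup_{d,t}h_i(t)-\inf_{d,t}h_i(t),\qquad \St=A\sum_{i=1}^nR_i ,
\end{equation}
with $A$ defined below. Note that $\|h_i\|\ls R_i$. The problem is to find the infimum $\St_M(n,\e)$ of $\St$ over all $M$-admissible policies.

Four constants of a single pool are involved. Let $V(q,h)=\int_0^L(H-H^*)\,dx$ be the excess volume of the steady state with flow $Q^*+q$ and downstream level $H^*(L)+h$. We set
\[
A=\p_hV(0,0),\qquad \tau=\p_qV(0,0),\qquad c=\p_q^2V(0,0).
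\]
Next, let $G(s)$ be the transfer function from inflow to outflow of the linearized pool under perfect level control. In other words, $1/G(s)$ is the value $v(0)$ for the solution of the linearized equations, with $\p_t$ replaced by $s$, such that $(u,v)(L)=(0,1)$. We shall see that $A>0$, $G(0)=1$ and $G'(0)=-\tau$. The fourth constant $\nu$ is defined by
\begin{equation}\label{defnu}
\log G(s)=-\tau s-\nu s^2+O(s^3),\quad\text{so that}\quad |G(\mathrm i\omega)|=1+\nu\omega^2+O(\omega^4).
\end{equation}
Perfect control therefore amplifies low frequencies when $\nu>0$. In this case we put
\begin{equation}\label{Lambda}
\Lambda(n,\e)=\frac{4\nu}{c}\,\artanh\Big(\erf\frac{c\,\e\sqrt n}{2\sqrt\nu}\Big),
\end{equation}
with the limiting value $4\e\sqrt{\nu n/\pi}$ if $c=0$. We also put
\[
\sigma=\e\sqrt n+\e^2n .
\]
One has $\Lambda\ls C\sigma$, and $\Lambda\gs\sigma/C$ if $c\neq0$. The notation $o(\cdot)$ always refers to the limit $\e+1/n\to0$, with no relation imposed between $\e$ and $n$. All estimates are understood for $\e+1/n$ small enough. Constants never depend on $\e$, $n$, $i$, $t$, $d$ or the policy.

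For the construction of the controller, but not for the lower bound, we assume
\begin{enumerate}
\item[(H)] $\qquad\tau>0\quad$ and $\quad\kappa(x):=\tilde b+\dfrac{b'}2-\dfrac{b\,\tilde a}{2a}>0\ $ for all $x\in[0,L]$.
\end{enumerate}
The first inequality says that the steady volume increases with the flow. The second is a damping condition.

\section{A preliminary analysis of a single pool}

In this section we drop the index $i$. The outflow is $q(t)=v(t,L)$ and the level error is $h(t)=u(t,L)$. The excess volume is
\[
m(t)=\int_0^Lu(t,x)\,dx=\Phi_{\rm in}(t)-\Phi_{\rm out}(t),
\]
where $\Phi_{\rm in}$ and $\Phi_{\rm out}$ are the cumulative flows at the two ends. The deviations satisfy
\begin{equation}\label{dev}
u_t+v_x=0,\qquad v_t+(au+bv+N_1)_x+\tilde au+\tilde bv+N_2=0,
\end{equation}
with smooth functions $N_j(x,z)=O(|z|^2)$. Let $\zeta=(\zeta_1(x),1)$ be the derivative of the steady state with respect to the flow, at fixed downstream level. Then
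\begin{equation}\label{zeta}
(a\zeta_1+b)'+\tilde a\zeta_1+\tilde b=0,\qquad \zeta_1(L)=0,\qquad \int_0^L\zeta_1\,dx=\tau .
\end{equation}
We measure the departure from a steady profile by $y=z-q(t)\zeta(x)$.

If $\|z\|+\|z_t\|\ls M\e$, then \eqref{dev} and $a>0$ give $\|z_x\|\ls C\e$. Hence
\begin{equation}\label{yeq}
y_t+\Big[\begin{pmatrix}0&1\\a&b\end{pmatrix}y\Big]_x+\begin{pmatrix}0&0\\\tilde a&\tilde b\end{pmatrix}y=-q'\zeta+O(\e^2),\qquad y(t,L)=(h(t),0).
\end{equation}

\subsection{A volume balance}

\begin{lemma}\label{lbal}
Let $\ell_0=\nu+\tau^2/2$. There is a bounded linear form $\ell$ on $L^1([0,L],\real^2)$ such that every $C^1$ solution with $\|z\|+\|z_t\|\ls M\e$ satisfies, at each time,
\begin{equation}\label{bal}
m=Ah+\tau q+\ell_0q'+\frac c2q^2+\frac d{dt}\ell(y)+O\big(\e^3+\e|h|+\e\|y\|_{L^1}\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi$ solve $a\varphi'-\tilde a\varphi=1$ with $\varphi(0)=0$, and let $\psi=\tilde b\varphi-b\varphi'$. Multiply the second equation of \eqref{dev} by $\varphi$, integrate by parts, and use $v(t,x)=q+\p_t\int_x^Lu$. This gives the exact identity
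\begin{equation}\label{exact}
m=a(L)\varphi(L)\,h+\Big(b(L)\varphi(L)+\int_0^L\psi\Big)q+\frac d{dt}\ell(z)+\cN(z),
\end{equation}
where
\[
\ell(z)=\int_0^L\Big(\varphi v+\psi\int_x^Lu\Big)dx,\qquad
\cN(z)=\varphi(L)N_1(L,z(L))+\int_0^L(\varphi N_2-\varphi'N_1)\,dx .
\]
Apply \eqref{exact} to steady states. The coefficient of $h$ must be $A$, which is therefore positive, and the coefficient of $q$ must be $\tau$. The steady state with $h=0$ is $q\zeta+O(q^2)$, so we also get $\cN(q\zeta)=\frac c2q^2+O(|q|^3)$.

Next apply the linear part of \eqref{exact} to the solution which defines $G(s)$. This solution is $\zeta+O(s)$, and
\[
1/G(s)=1+sm=1+\tau s+\ell(\zeta)s^2+O(s^3).
\]
This justifies \eqref{defnu} and shows that $\ell(\zeta)=\ell_0$. Finally, $|\cN(z)-\cN(q\zeta)|\ls C\e(|h|+\|y\|_{L^1})$. Substituting $z=q\zeta+y$ in \eqref{exact} gives \eqref{bal}.
\end{proof}

\subsection{The level produced by prescribed flows}

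The controller will prescribe the flows at all gates. The next lemma shows that these flows can be realized, and gives the resulting level.

\begin{lemma}\label{lpool}
Assume $\kappa>0$ on $[0,L]$ and fix $C_0$. Let $\Phi_{\rm in},\Phi_{\rm out}$ be smooth and vanish for $t\ls0$. Put
\[
q=\Phi_{\rm out}',\qquad m=\Phi_{\rm in}-\Phi_{\rm out},\qquad r=m-\tau q,
\]
and suppose that $\|q\|_{C^3}+\|m\|_{C^4}\ls C_0\e$. For $\e$ small, \eqref{dev} has a unique global smooth solution which vanishes for $t\ls0$ and has these boundary flows. It satisfies $\|z\|+\|z_t\|\ls C\e$ and
\begin{equation}\label{level}
\Big\|Ah-r+\ell_0q'+\frac c2q^2\Big\|\ls C\big(\|q''\|_{C^1}+\|r'\|_{C^2}+\e\|q'\|+\e\|r\|+\e^3\big),
\end{equation}
where $C$ depends only on the pool and on $C_0$.
\end{lemma}

\begin{proof}
Since $a>0$, the value of $v$ at each end determines the incoming characteristic variable. By the classical theory \cite{LY}, there is a unique local smooth solution, which continues as long as its $C^1$ norm remains small.

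Let $P(t,x)=\int_0^tv(s,x)\,ds$. Then $P_t=v$, $P_x=-u$, and $P$ has the boundary values $\Phi_{\rm in}$ and $\Phi_{\rm out}$. It solves
\begin{equation}\label{wave}
P_{tt}+(\p_Qf)P_{tx}-(\p_Hf)P_{xx}+(\p_Hf)H^*_x+g=0,
\end{equation}
with coefficients evaluated at $(H^*-P_x,Q^*+P_t)$. The linearized operator is
\[
\cL=\p_t^2+b\,\p_t\p_x-a\,\p_x^2+(b'+\tilde b)\p_t-(a'+\tilde a)\p_x .
\]

\textit{Step 1: a Lyapunov estimate.} Let $W$ vanish at $x=0$, at $x=L$, and for $t\ls0$. Put $p(x)=\exp\int_0^x\tilde a/a$ and $\nabla W=(W_t,W_x)$. Integration by parts and the Poincar\'e inequality give
\begin{align*}
\int_0^LpW_t\,\cL W&=\frac d{dt}\,\frac12\int_0^Lp\,(W_t^2+aW_x^2)+\int_0^Lp\,\kappa W_t^2,\\
\int_0^LpW\,\cL W&\gs\frac d{dt}\int_0^LpWW_t+\frac12\int_0^Lp\,aW_x^2-C\int_0^LW_t^2 .
\end{align*}
For a small $\kappa_0>0$, the function $\mathbf V=\int_0^Lp\,(\frac12W_t^2+\frac12aW_x^2+\kappa_0WW_t)$ is thus equivalent to $\|\nabla W\|_{L^2}^2$, and $d\mathbf V/dt\ls-\mathbf V/C+C\|\cL W\|_{L^2}^2$.

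Call $\widetilde\cL$ a $\delta_0$-perturbation of $\cL$ if the coefficients of $\p_t\p_x$ and $\p_x^2$ are changed by $O(\delta_0)$ in $C^1_{t,x}$, and those of $\p_t$ and $\p_x$ by $O(\delta_0)$ in $C^0$. Use the perturbed coefficient $a$ in $\mathbf V$. The same integrations by parts then produce only additional terms $O(\delta_0)\|\nabla W\|_{L^2}^2$. For $\delta_0$ small, we obtain
\begin{equation}\label{energy}
\sup_{t\ls T}\|\nabla W\|_{L^2}\ls C\sup_{t\ls T}\|\widetilde\cL W\|_{L^2},
\end{equation}
with $C$ independent of $T$ and $\delta_0$.

\textit{Step 2: global existence.} Suppose that the $C^1$ norm of $z$ is at most $\delta_0$ up to time $T$, and let
\[
\mathbf N=\sup_{t\ls T}\sum_{1\ls|\alpha|\ls3}\|\p_{t,x}^\alpha P\|_{L^2}.
\]
Equation \eqref{wave} and its first two time derivatives have the form
\[
\widetilde\cL_0P=0,\qquad \widetilde\cL_1P_t=0,\qquad \widetilde\cL_1P_{tt}=F .
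\]
Here $\widetilde\cL_0$ and $\widetilde\cL_1$ are $\delta_0$-perturbations of $\cL$. Each term of $F$ contains a second derivative of $P$ multiplied by a second or third derivative, so $\|F\|_{L^2}\ls C\delta_0\mathbf N$.

Apply \eqref{energy} to $W=\p_t^j\big(P-\Phi_{\rm out}-(1-x/L)m\big)$ for $j=0,1,2$. Then recover $P_{xx}$, $P_{txx}$ and $P_{xxx}$ from \eqref{wave}. This yields $\mathbf N\ls C\e+C\delta_0\mathbf N$, hence $\mathbf N\ls C\e$ if $\delta_0$ is fixed small enough. By the Sobolev inequality, the $C^1$ norm of $z$ is at most $C\e<\delta_0$. By continuity, the solution is global and satisfies this bound.

\textit{Step 3: the level.} We now know that $\widetilde\cL_1$ is an $\e$-perturbation of $\cL$, and that $\widetilde\cL_1v=0$. The function
\[
v_0=q+q'\int_x^L\zeta_1+(1-x/L)\,r'
\]
has the same boundary values as $v$. By \eqref{zeta}, the terms proportional to $q'$ cancel in $\cL v_0$. Hence
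\[
\|\widetilde\cL_1v_0\|\ls Ce,\qquad e:=\|q''\|_{C^1}+\|r'\|_{C^2}+\e\|q'\| ,
\]
and \eqref{energy} gives $\|\nabla(v-v_0)\|_{L^2}\ls Ce$. Now $z_t=(-v_x,v_t)$, while $(-\p_xv_0,\p_tv_0)=q'\zeta+O(e)$. Therefore $\|y_t\|_{L^2}\ls Ce$.

At fixed $t$, \eqref{yeq} is an ordinary differential equation in $x$. It gives
\[
\sup_x|y|\ls C(|h|+|q'|+e+\e^2).
\]
Lemma \ref{lbal} now yields $Ah=r-\ell_0q'-\frac c2q^2+O(e+\e^3+\e|h|)$. In particular $|h|\ls C(|r|+|q'|+\e^2+e)$, and inserting this in the error term proves \eqref{level}.
\end{proof}

\section{The general nonlinear cascade}

Let us first explain the idea. If the terms containing $y$ and the remainder are dropped from \eqref{bal}, then slowly varying flows satisfy
\[
\Phi_{i-1}(t)\approx\Phi_i(t+\tau)+\nu\Phi_i''(t)+\frac c2\Phi_i'(t)^2+Ah_i(t).
\]
For $\nu>0$ this is a viscous Hamilton--Jacobi equation which is well posed in the \textit{upstream} direction. Up to the accumulated level errors, $\Phi_0$ must then be a smoothed version of $\Phi_n$. A sharp corner of $\Phi_0$ is far from the smoothed version of any function of slope at most $\e$, and this gap has to be paid for in storage. We now turn this into a proof.

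\subsection{Cole--Hopf averages}

Assume $\nu\ne0$ and put $\gamma=c/(2\nu)$. For an $\e$-Lipschitz function $\Phi$ and a real random variable $X$, define
\begin{equation}\label{S}
S_X\Phi(t)=\frac1\gamma\log\E\,e^{\gamma\Phi(t+X)},
\end{equation}
with $S_X\Phi(t)=\E\,\Phi(t+X)$ if $\gamma=0$. Random variables are only a notation for convolution kernels. Those used below are Gaussian or sums of exponential variables, for which the expectations are finite when $\e$ is small.

The operator $S_X$ preserves order, and commutes with translations and with the addition of constants. For independent variables, $S_{X+Y}=S_XS_Y$. If $\Phi$ is $C^1$, then
\begin{equation}\label{Sder}
(S_X\Phi)'(t)=\E\big[w\,\Phi'(t+X)\big],\qquad w=\frac{e^{\gamma\Phi(t+X)}}{\E\,e^{\gamma\Phi(t+X)}},
\end{equation}
so $(S_X\Phi)'$ stays between $\inf\Phi'$ and $\sup\Phi'$. Since $|\Phi(t+X)-\Phi(t)|\ls\e|X|$, we also have
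\begin{equation}\label{wedge}
\Lambda^-_X\ls S_X\Phi-\Phi\ls\Lambda^+_X,\qquad \Lambda^\pm_X:=S_X(\pm\e|\cdot|)(0),\qquad \Lambda^-_X\ls0\ls\Lambda^+_X .
\end{equation}
If $X$ is a centered Gaussian of variance $2\nu n$, then $\E\,e^{\pm\gamma\e|X|}=e^{\xi^2}(1\pm\erf\xi)$ with $\xi=\gamma\e\sqrt{\nu n}$. In that case
\begin{equation}\label{gauss}
\Lambda^+_X-\Lambda^-_X=\Lambda(n,\e).
\end{equation}

\begin{lemma}\label{lS}
Let $\Phi$ be smooth with $\|\Phi'\|\ls\e$.
\begin{enumerate}
\item[(i)] Let $X=x_0-\theta\xi$, where $\xi$ is exponential of mean one, $\theta>0$ and $|\gamma|\theta\e<1$. If $\Phi$ vanishes near $-\infty$, then $\TV((S_X\Phi)')\ls\TV(\Phi')$.
\item[(ii)] Let $\e\ls\rho\ls2$ and $\|\Phi^{(j+1)}\|\ls C_0\e\rho^j$ for $j\ls3$. Then $\|(S_X\Phi)^{(j+1)}\|\ls C\e\rho^j$ for $j\ls3$, with $C$ independent of $X$.
\item[(iii)] Fix $X$ and $\lambda\gs0$, with $\E\,e^{\lambda'|X|}<\infty$ for some $\lambda'>\lambda$. Suppose that $|\Phi^{(j)}(t+s)|\ls M_je^{\lambda|s|}$ for $j=2,3$ and all $s$. Then, at the point $t$,
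\[
S_X\Phi=\Phi+(\E X)\Phi'+\tfrac12(\E X^2)\Phi''+\tfrac\gamma2(\Var X)\Phi'^2+O(\e^3+\e M_2+M_3).
\]
\item[(iv)] Fix $X$ with a finite exponential moment. Under the assumptions of (ii),
\[
(S_X\Phi)'=\Phi'+(\E X)\Phi''+O(\e\rho^2),\qquad (S_X\Phi)''=\Phi''+O(\e\rho^2).
\]
\end{enumerate}
In (iii) and (iv) the constants depend on the law of $X$.
\end{lemma}

\begin{proof}
(i) We may take $x_0=0$. The function $F=e^{\gamma S_X\Phi}$ solves $\theta F'+F=e^{\gamma\Phi}$. With $q=(S_X\Phi)'$, this reads $1+\gamma\theta q=e^{\gamma(\Phi-S_X\Phi)}$. Differentiating gives
\begin{equation}\label{reservoir}
\theta q'=(1+\gamma\theta q)(\Phi'-q),
\end{equation}
which also holds if $\gamma=0$. So $q'$ has the sign of $\Phi'-q$, and $\frac d{dt}|\Phi'-q|\ls|\Phi''|-|q'|$ almost everywhere. Integrate from $-\infty$.

(ii) Differentiate \eqref{Sder} $j$ times. Each resulting term is a power of $\gamma$ times a product of $w$-averages. Altogether it contains $k\gs1$ derivatives of $\Phi$ whose orders add up to $j+1$. It is therefore bounded by $C\e^k\rho^{j+1-k}\ls C\e\rho^j$.

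(iii) Let $\Delta=\Phi(t+X)-\Phi(t)$. Since $|\Delta|\ls\e|X|$, we have
\[
S_X\Phi-\Phi=\E\Delta+\tfrac\gamma2\Var\Delta+O(\e^3).
\]
Taylor's formula gives $\E\Delta$ up to $O(M_3)$. The difference $\Var\Delta-\Var(X\Phi')$ is the covariance of $\Delta-X\Phi'=O(M_2X^2e^{\lambda|X|})$ and $\Delta+X\Phi'=O(\e|X|)$. It is therefore $O(\e M_2)$.

(iv) We have $(S_X\Phi)'-\Phi'=\E[w(\Phi'(t+X)-\Phi'(t))]$ and $|w-1|\ls C\e(1+|X|)e^{|\gamma|\e|X|}$. Replacing $w$ by $1$ costs $O(\e^2\rho)$, and Taylor's formula gives the first expansion. For the second, $(S_X\Phi)''$ is the sum of $\E[w\,\Phi''(t+X)]=\Phi''+O(\e\rho^2)$ and of $\gamma$ times the $w$-variance of $\Phi'(t+X)$. This variance is $O(\e^2\rho^2)$.
\end{proof}

\subsection{A lower bound for all admissible controls}

\begin{theorem}\label{thlow}
Assume that $\nu>0$ and fix $M\gs1$. Then, uniformly over all $M$-admissible policies, causal or not,
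\[
\St\gs\Lambda(n,\e)-o(\sigma).
\]
\end{theorem}

\begin{proof}
We may assume $\St\ls\Lambda$. Fix an integer $J\gs1$, and consider any $d\in\mathcal D_\e$ with $\TV(d)\ls(4J+2)\e$. Until the last line of the proof, constants and $o(\cdot)$ may depend on $M$ and $J$.

\textit{Step 1: averaging in time.} Let
\[
K=\min(\e^{-1/2},n^{1/4}),\qquad \eta=\e K+1/K .
\]
Then $K\gs1$, $\eta=o(1)$ and $\e K=o(\sigma)$. Let $\chi$ be a smooth probability density supported in $[-K,K]$, with $\|\chi\|\ls C/K$ and $\|\chi'\|\ls C/K^2$. Put
\[
\Psi_i=\chi*\Phi_i,\qquad \mu_i(t)=\int_\real e^{-|t-s|/K}|q_i'(s)|\,ds .
\]
By (c1), $\Psi_i$ is $\e$-Lipschitz. By (c2),
\begin{equation}\label{mu}
\|\mu_i\|\ls C\e,\qquad \int_\real\mu_i\,dt\ls CK\e .
\end{equation}
Moreover $\mu_i(t+s)\ls e^{|s|}\mu_i(t)$, and the oscillation of $q_i$ on $[t-K,t+K]$ is at most $C\mu_i(t)$. It follows that
\begin{equation}\label{moll}
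|\Psi_i''|\ls C\mu_i/K,\qquad |\Psi_i'''|\ls C\mu_i/K^2,\qquad |\chi*(q_i^2)-\Psi_i'^2|\ls C\e\mu_i .
\end{equation}

To estimate $y_i=z_i-q_i\zeta$, we read \eqref{yeq} as an evolution in $x$ starting from $x=L$. The characteristic velocities $\lambda_\pm(x)$ do not vanish, and the Riemann coordinates $y^\pm$ of $y_i$ satisfy
\[
\p_xy^\pm+\lambda_\pm^{-1}\p_ty^\pm=O\big(|y^+|+|y^-|+|q_i'|+\e^2\big).
\]
Multiply by the sign of $y^\pm$ and by the weight $e^{-|t-s|/K}$, and integrate in the time variable $s$. The derivative of the weight is bounded by the weight itself. Gronwall's inequality in $x$ therefore gives
\begin{equation}\label{side}
\sup_x\int_\real e^{-|t-s|/K}|y_i(s,x)|\,ds\ls C\big(K(R_i+\e^2)+\mu_i(t)\big).
\end{equation}

Now convolve \eqref{bal} with $\chi$, letting the derivative in $\frac d{dt}\ell(y_i)$ fall on $\chi$. By \eqref{moll} and \eqref{side},
\[
\Psi_{i-1}=\Psi_i+\tau\Psi_i'+\ell_0\Psi_i''+\frac c2\Psi_i'^2+A\,\chi*h_i+O\Big(\eta(R_i+\e^2)+\frac\eta K\mu_i\Big).
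\]
Let $\mathsf S_k$ be the operator \eqref{S} for a Gaussian variable of mean $k\tau$ and variance $2\nu k$. Thus $\mathsf S_k=(\mathsf S_1)^k$. Recall that $\ell_0=\frac12(\tau^2+2\nu)$ and $c/2=\gamma\nu$. Lemma \ref{lS}(iii) with $\lambda=1$, together with \eqref{moll}, turns the last relation into
\begin{equation}\label{onestep}
\Psi_{i-1}-\mathsf S_1\Psi_i=A\,\chi*h_i+E_i,\qquad |E_i|\ls C\eta\Big(R_i+\e^2+\frac{\mu_i}K\Big).
\end{equation}

\textit{Step 2: summing over the pools.} Let $F_0,F_1$ be smooth and $\e$-Lipschitz, let $F_\lambda=(1-\lambda)F_0+\lambda F_1$, and let $k\gs1$. Differentiating in $\lambda$ gives
\[
\mathsf S_kF_1(t)-\mathsf S_kF_0(t)=\int_0^1\!\!\int_\real\pi_\lambda(s)\,(F_1-F_0)(s)\,ds\,d\lambda ,
\]
where $\pi_\lambda$ is the probability density proportional to $\exp\big(\gamma F_\lambda(s)-(s-t-k\tau)^2/(4\nu k)\big)$. At a maximum point $s_0$ of $\pi_\lambda$ we have $|s_0-t-k\tau|\ls2\nu k|\gamma|\e$. Hence
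\[
\pi_\lambda(s_0+s)\gs\pi_\lambda(s_0)\exp\big(-2|\gamma|\e|s|-s^2/(4\nu k)\big).
\]
Integrating over $|s|\ls\min(1/\e,\sqrt k)$ yields $\|\pi_\lambda\|\ls C(\e+k^{-1/2})$.

Apply this with $k=i-1$, $F_1=\Psi_{i-1}$ and $F_0=\mathsf S_1\Psi_i$. By \eqref{onestep} and the integral bound in \eqref{mu}, the function $\mathsf S_{i-1}\Psi_{i-1}-\mathsf S_i\Psi_i$ takes its values in $[A\inf h_i,A\sup h_i]$, up to an error
\[
C\eta\,\big(R_i+\e^2+\e/\sqrt i\big).
\]
For $i=1$ the same conclusion follows from the sup bound in \eqref{mu}. We sum over $i$ and use $\|\Psi_0-\Phi_0\|\ls\e K$ and $\St\ls C\sigma$. This gives
\begin{equation}\label{close}
\osc(\mathsf S_n\Psi_n-\Phi_0)\ls\St+o(\sigma),\qquad \|\mathsf S_n\Psi_n-\Phi_0\|\ls\St+o(\sigma).
\end{equation}

\textit{Step 3: choice of the disturbance.} Let $X$ be a centered Gaussian of variance $2\nu n$. Then $\mathsf S_n\Psi_n=S_X\Psi$, where $\Psi=\Psi_n(\cdot+n\tau)$ is $\e$-Lipschitz. Because of the Gaussian tails, we can choose a large $T=T(n,\e)$ with the following property. If two $\e$-Lipschitz functions agree on $[t-T/2,t+T/2]$, their images under $S_X$ differ by at most $\e$ at $t$.

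Put $t_k=(k+1)T$. Let $Z$ be the continuous function which vanishes for $t\ls t_0$, has slope $(-1)^{k+1}\e$ on $[t_k,t_{k+1}]$ for $0\ls k\ls2J$, and is constant afterwards. Take $d=\chi_0*Z'$, where $\chi_0$ is a fixed smooth compactly supported probability density with $\int|\chi_0^{(j)}|\ls1$ for $j\ls3$. For $T$ large, $d\in\mathcal D_\e$, $\TV(d)\ls(4J+2)\e$ and $\|\Phi_0-Z\|\ls C\e$. So both bounds in \eqref{close} hold for $F=S_X\Psi-Z$.

Let $s_k$ be the midpoint of $[t_k,t_{k+1}]$ and let $\alpha_k=\Psi(s_k)-Z(s_k)$. By \eqref{wedge}, \eqref{gauss} and \eqref{close},
\begin{equation}\label{alpha}
|\alpha_k|\ls\|F\|+\Lambda\ls2\Lambda+o(\sigma).
\end{equation}
Let $k<2J$ be odd, so that $Z$ has a trough at $t_k$. Since $\Psi$ is $\e$-Lipschitz, for $|s|\ls T/2$ we have
\begin{align*}
\Psi(t_k+s)-Z(t_k)&\gs\max(\alpha_{k-1}-\e s,\ \alpha_k+\e s)\\
&=\frac{\alpha_{k-1}+\alpha_k}2+\Big|\e s+\frac{\alpha_k-\alpha_{k-1}}2\Big| .
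\end{align*}
The minimum of the two sides is $\e$-Lipschitz on $\real$ and equals the right-hand side for $|s|\ls T/2$. Moreover, for any constant $s_*$, the variable $|X-s_*|$ stochastically dominates $|X|$. By monotonicity of $S_X$ and the choice of $T$, we obtain
\[
F(t_k)\gs\tfrac12(\alpha_{k-1}+\alpha_k)+\Lambda^+_X-\e .
\]
At the following peak, the same argument with reversed inequalities gives
\[
F(t_{k+1})\ls\tfrac12(\alpha_k+\alpha_{k+1})+\Lambda^-_X+\e .
\]
Subtracting and using \eqref{gauss}, we find $\osc F\gs\Lambda+\frac12(\alpha_{k-1}-\alpha_{k+1})-2\e$. Average over $k=1,3,\dots,2J-1$. The $\alpha_k$ telescope, so \eqref{close} and \eqref{alpha} give
\[
\St\gs(1-2/J)\,\Lambda-o(\sigma).
\]
Since $J$ is arbitrary and $\Lambda/\sigma$ is bounded, the theorem follows.
\end{proof}

The obstruction is not caused by fast disturbances. In Step 3 the density $\chi_0$ may be dilated to any width $o(\sqrt n+\e n)$, since we only need $\|\Phi_0-Z\|=o(\sigma)$.

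\subsection{Feedforward control design}

From now on we assume (H) and $\nu\ne0$. We first compute the cumulative flows $\Phi_i$ causally from $d$. The controller then solves a copy $(\widehat H_i,\widehat Q_i)$ of each pool with these boundary flows, and sets
\begin{equation}\label{law}
U_i(t)=\beta\big(\widehat H_i(t,L),\,Q^*+q_i(t)\big).
\end{equation}
The use of a copy is the device of \cite[Theorem 1]{BCH}, with the downstream flow prescribed instead of the downstream level. The copies solve the equations of the gated cascade. Under the standing assumption of \cite{BCH} that the gated system has a unique solution, they coincide with the physical state.

Fix $\delta\in(0,1/4)$ and let $n_0=\lceil\delta n\rceil$.

\medskip
\noindent\textit{First stage.} For $1\ls i\ls n_0$ we use a delay and a linear reservoir:
\begin{equation}\label{stage1}
\frac\tau2q_i'(t)+q_i(t)=q_{i-1}\Big(t-\frac\tau2\Big).
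\end{equation}
Let $\Theta=\Phi_{n_0}$. The value $\Theta(t)$ depends only on $d$ up to time $t-n_0\tau/2$. The controller therefore knows $\Theta$ a time $n_0\tau/2$ in advance.

We use this advance to imitate a Gaussian average. Choose an integer $B$, depending only on $\delta$ and the pool, such that $\theta=\sqrt{2|\nu|B}$ satisfies $\theta/B\ls\delta\tau/4$. Let $\xi_1,\xi_2,\dots$ be independent exponential variables of mean one. For $k=jB+l$ with $0\ls l<B$, put
\begin{equation}\label{Xk}
X_k=\theta\sum_{s=1}^j(1-\xi_s)+\sqrt{2|\nu|l}\;(1-\xi_{j+1}),\qquad \Theta_k=S_{X_k}\Theta .
\end{equation}
Then $\E X_k=0$ and $\Var X_k=2|\nu|k$. For $k\ls n$ and $n$ large,
\[
X_k\ls(n/B+1)\theta\ls n_0\tau/2 .
\]
Hence $\Theta_k$ is a causal function of $d$ and vanishes for $t\ls0$. Up to a time shift, $\Theta_k'$ is computed from $\Theta'$ by a finite chain of scalar differential equations of the form \eqref{reservoir}.

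\medskip
\noindent\textit{Second stage} (only if $\nu>0$). We pass gradually from $\Theta$ to its smoothed version. With $D=\Theta_{n-2n_0}-\Theta$, we set
\begin{equation}\label{stage2}
\Phi_i(t)=\Big(\Theta+\frac{i-n_0}{n_0}D\Big)\big(t-(i-n_0)\tau\big),\qquad n_0\ls i\ls2n_0 .
\end{equation}

\noindent\textit{Third stage.} We follow the natural evolution of the cascade. It undoes the smoothing if $\nu>0$ and increases it if $\nu<0$:
\begin{equation}\label{stage3}
\Phi_i(t)=\begin{cases}\Theta_{n-i}\big(t-(i-n_0)\tau\big),&2n_0\ls i\ls n,\quad\text{if }\nu>0,\\[0.3em]
\Theta_{i-n_0}\big(t-(i-n_0)\tau\big),&\phantom{2}n_0\ls i\ls n,\quad\text{if }\nu<0.\end{cases}
\end{equation}
The definitions agree at the junctions between stages.

\begin{theorem}\label{thup}
Assume (H) and $\nu\neq0$. There are a constant $M_0$ and a choice $\delta=\delta(n,\e)\to0$ such that, for $\e+1/n$ small, the causal controller \eqref{law}--\eqref{stage3} defines an $M_0$-admissible policy. For all $d\in\mathcal D_\e$ and all $i$, it satisfies
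\begin{equation}\label{tvd}
\inf d\ls q_i(t)\ls\sup d,\qquad \TV(q_i)\ls\TV(d).
\end{equation}
Its storage satisfies $\St\ls\Lambda(n,\e)+o(\sigma)$ if $\nu>0$, and $\St=o(\sigma)$ if $\nu<0$.
\end{theorem}

\begin{proof}
We first keep $\delta$ fixed. Constants $C$ and $O(\cdot)$ are independent of $\delta$, whereas $O_\delta(\cdot)$ and $o(\cdot)$ may depend on it.

\textit{Step 1: the flows.} Each $q_i$ is obtained from $d$ by time shifts, convolutions with probability densities, operators of the type in Lemma \ref{lS}(i), and convex combinations. By \eqref{Sder} and that lemma, \eqref{tvd} holds.

In the first stage, $q_i$ is a shifted convolution of $d$ with a Gamma density of shape $i$ and scale $\tau/2$. Such a density is unimodal with maximum $O(i^{-1/2})$, so its total variation is $O(i^{-1/2})$. For $i\gs3$ we write it as a convolution of three Gamma densities of comparable shapes. For $i\ls2$ we use the bounds on $d$. This gives
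\begin{equation}\label{d1}
\|q_i^{(j)}\|\ls C\e(1+i)^{-j/2},\qquad j\ls3,\quad 0\ls i\ls n_0 .
\end{equation}
Put $\rho=n_0^{-1/2}+\e$. By Lemma \ref{lS}(ii),
\begin{equation}\label{d2}
\|\Theta_k^{(j+1)}\|+\|q_i^{(j)}\|\ls C\e\rho^j,\qquad j\ls3,\quad k\ls n,\quad i\gs n_0 .
\end{equation}

Let $m_i=\Phi_{i-1}-\Phi_i$ and $r_i=m_i-\tau q_i$. Since $m_i'=q_{i-1}-q_i$, we have $\|m_i'\|_{C^3}\ls C\e$. We show below, from the definitions alone, that $\|r_i\|\ls C\e$ in the first stage and $\|r_i\|=o(\e)$ in the other two. Lemma \ref{lpool} therefore applies in every pool, with $C_0$ independent of $\delta$. It gives global existence, and (c3) with a constant $M_0$ independent of $\delta$. It remains to estimate the levels with \eqref{level}.

\textit{Step 2: cost of the first stage.} Integrating \eqref{stage1} gives
\[
r_i(t)=\int_{t-\tau/2}^t\big(q_{i-1}(s)-q_i(t)\big)\,ds,\qquad r_i'=q_{i-1}-q_i-\tau q_i' .
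\]
By \eqref{stage1} and \eqref{d1}, $\|r_i\|_{C^3}\ls C\e/\sqrt i$. Hence
\begin{equation}\label{h1}
\|h_i\|\ls C\big(\e/\sqrt i+\e^2\big).
\end{equation}
The first stage contributes at most $C(\e\sqrt{n_0}+\e^2n_0)\ls C\sqrt\delta\,\sigma$ to $\St$.

\textit{Step 3: cost of the third stage.} Two consecutive indices $k$ lie in a common block $[jB,(j+1)B]$. Let $\Psi=\Theta_{jB}(\cdot-(i-n_0)\tau)$. By \eqref{Xk} and \eqref{stage3},
\[
\Phi_i=S_{Y}\Psi,\qquad \Phi_{i-1}=S_{\tau+Y'}\Psi ,
\]
where $Y$ and $Y'$ have the form $\sqrt{2|\nu|l}\,(1-\xi)$ with $0\ls l\ls B$. For either sign of $\nu$, we have $\Var Y'-\Var Y=2\nu$. Only finitely many laws occur when $\delta$ is fixed. So \eqref{d2} and Lemma \ref{lS}(iii), (iv), with $\lambda=0$, give
\begin{gather*}
m_i=\tau\Psi'+\ell_0\Psi''+\frac c2\Psi'^2+O_\delta(\e\rho^2),\qquad m_i'=\tau\Psi''+O_\delta(\e\rho^2),\qquad m_i''=O_\delta(\e\rho^2),\\
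q_i=\Psi'+O_\delta(\e\rho^2),\qquad q_i'=\Psi''+O_\delta(\e\rho^2).
\end{gather*}
In addition, $m_i'''$, $q_i''$ and $q_i'''$ are $O(\e\rho^2)$ by \eqref{d2}. Therefore
\[
r_i=\ell_0q_i'+\frac c2q_i^2+O_\delta(\e\rho^2),\qquad \|r_i'\|_{C^2}=O_\delta(\e\rho^2),\qquad \|r_i\|=O_\delta(\e\rho)=o(\e).
\]
By \eqref{level}, $\|h_i\|=O_\delta(\e\rho^2)$. The third stage contributes
\[
O_\delta(n\e\rho^2)=O_\delta(\e+\e^3n)=o(\sigma).
\]

\textit{Step 4: cost of the second stage.} Here $\nu>0$. Let $k=n-2n_0$ and $X=X_k$. By \eqref{wedge}, $D$ takes its values in $[\Lambda_X^-,\Lambda_X^+]$, an interval which contains $0$ and does not depend on $d$. We claim that
\begin{equation}\label{clt}
\Lambda_X^+-\Lambda_X^-\ls\Lambda(n,\e)+o(\sigma).
\end{equation}
It is enough to check this along sequences for which $\e\sqrt k$ has a limit in $[0,\infty]$. From \eqref{Xk}, uniformly in $k$,
\begin{equation}\label{mgf}
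\log\E\,e^{sX}=\nu ks^2\big(1+O_\delta(|s|)\big)\quad\text{as }s\to0 .
\end{equation}

Suppose the limit is finite. By \eqref{mgf}, $X/\sqrt k$ converges in law to a centered Gaussian of variance $2\nu$, and each of its exponential moments is eventually bounded. So $\Lambda_X^\pm/(\e\sqrt k)$ has the same limit as for a Gaussian variable. By \eqref{gauss}, the left side of \eqref{clt} is $\Lambda(k,\e)+o(\sigma)$, and $\Lambda(k,\e)\ls\Lambda(n,\e)$.

Suppose the limit is infinite. Then $1+\e\sqrt n=o(\sigma)$ and $\Lambda(n,\e)=|c|\e^2n/2+o(\sigma)$. If $\gamma=0$, the left side of \eqref{clt} is $2\e\,\E|X|=o(\sigma)$. Otherwise, \eqref{mgf} and Jensen's inequality give
\begin{align*}
|\gamma|(\Lambda_X^+-\Lambda_X^-)&=\log\E\,e^{|\gamma|\e|X|}-\log\E\,e^{-|\gamma|\e|X|}\\
&\ls\log2+\nu k\gamma^2\e^2(1+o(1))+|\gamma|\e\sqrt{2\nu k}.
\end{align*}
Since $\nu|\gamma|=|c|/2$, this proves \eqref{clt}.

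For $n_0<i\ls2n_0$, definition \eqref{stage2} gives
\[
r_i(t)=\big[\Phi_i(t+\tau)-\Phi_i(t)-\tau q_i(t)\big]-\frac1{n_0}D\big(t-(i-1-n_0)\tau\big).
\]
By \eqref{d2}, the bracket is $O(\e\rho)$ and $\|r_i'\|_{C^2}\ls C(\e\rho^2+\e/n_0)\ls C\e\rho^2$. By \eqref{clt}, $\|D\|/n_0=O_\delta(\e/\sqrt n+\e^2)$. Thus $\|r_i\|=o(\e)$, and \eqref{level} yields
\[
Ah_i(t)=-\frac1{n_0}D\big(t-(i-1-n_0)\tau\big)+O(\e\rho).
\]
The $n_0$ pools of the second stage therefore contribute at most
\[
\Lambda_X^+-\Lambda_X^-+Cn_0\e\rho\ls\Lambda+C\sqrt\delta\,\sigma+o(\sigma).
\]

\textit{Step 5: conclusion.} For each fixed $\delta$, the policy is $M_0$-admissible when $\e+1/n$ is small enough. Its storage is at most $\Lambda+C\sqrt\delta\,\sigma+o(\sigma)$ if $\nu>0$, and at most $C\sqrt\delta\,\sigma+o(\sigma)$ if $\nu<0$. It suffices to let $\delta$ tend to zero slowly enough with $\e+1/n$.
\end{proof}

\subsection{The minimal storage}

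Theorems \ref{thlow} and \ref{thup} together solve the problem of Section 2 to leading order when $\nu>0$ and $c\neq0$.

\begin{theorem}\label{thmain}
Assume (H) and fix $M\gs M_0$. As $\e\to0$ and $n\to\infty$, at arbitrary relative rates,
\[
\St_M(n,\e)=\begin{cases}\dfrac{4\nu}{c}\,\artanh\Big(\erf\dfrac{c\,\e\sqrt n}{2\sqrt\nu}\Big)+o(\e\sqrt n+\e^2n)&\text{if }\nu>0,\\[1em]
o(\e\sqrt n+\e^2n)&\text{if }\nu<0.\end{cases}
\]
The same holds if the infimum is restricted to causal policies satisfying \eqref{tvd}. In particular, if $\nu>0$ and $c\neq0$,
\[
\St_M\sim4\e\sqrt{\frac{\nu n}\pi}\quad\text{when }n\e^2\to0,\qquad\quad
\St_M\sim\frac{|c|}2\,\e^2n\quad\text{when }n\e^2\to\infty .
\]
\qed
\end{theorem}

Let us comment on the case $\nu>0$, $c\neq0$. The second regime is invisible in the linearized model. In that regime the mean level range per pool no longer decreases with $n$, and is equivalent to $|c|\e^2/(2A)$. This value does not involve $\nu$, and yet it disappears at order $\e^2$ as soon as $\nu<0$.

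A perfect forecast of the inflow brings no gain at leading order. Nor does allowing the total variation to grow by a fixed factor.

Finally, one may simply use the law \eqref{stage1} in every pool. This law is decentralized, does not depend on $n$, and satisfies \eqref{tvd}. By \eqref{h1} it uses a storage $O(\sigma)$, so it is optimal up to a constant factor.

\section{Application to level control in navigable rivers}

We now take a horizontal channel of unit width, described by the Saint-Venant equations:
\[
f(H,Q)=\frac{Q^2}H+\mathrm g\frac{H^2}2,\qquad g(H,Q)=c_f\frac{Q^2}{H^2},\qquad c_f>0,\quad Q^*>0 .
\]
Let $H_c=(Q^{*2}/\mathrm g)^{1/3}$ be the critical depth, and let $t_c=H_c^2/(c_fQ^*)$. We measure $H$, $Q$, $x$ and $t$ in the units $H_c$, $Q^*$, $H_c/c_f$ and $t_c$. The steady depth $Y=H^*/H_c$ then solves $(Y^3-1)Y_x=-1$. For a subcritical flow it decreases from $Y_0$ upstream to $Y_L>1$ downstream, with
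\begin{equation}\label{Y0}
\int_{Y_L}^{Y_0}(Y^3-1)\,dY=\frac{c_fL}{H_c}.
\end{equation}
In these units,
\[
a=Y-Y^{-2},\qquad b=2/Y,\qquad \tilde a=-2/Y^3,\qquad \tilde b=2/Y^2 .
\]
Since $b$ increases with $x$, the three terms of $\kappa$ are positive.

To compute $G$, we take $Y$ as the space variable. The linearized mass equation is $v_Y=s(Y^3-1)u$. Eliminating $u$ from the momentum equation gives
\[
v_{YY}+2sYv_Y=\big(s^2Y^2(Y^3-1)+2sY^3\big)v,\qquad v(Y_L)=1,\quad v_Y(Y_L)=0 .
\]
For small $s$, the function $w=v_Y/v+sY$ then solves
\[
w_Y+w^2=s^2Y^5+s(1+2Y^3),\qquad w(Y_L)=sY_L .
\]
Put $\Gamma(Y)=Y+\frac12(Y^4-Y_L^4)$. Expanding in $s$,
\[
w=s\,\Gamma(Y)+s^2\int_{Y_L}^Y\big(y^5-\Gamma(y)^2\big)\,dy+O(s^3).
\]
Finally, $-\log G=\int_{Y_L}^{Y_0}(w-sY)\,dY$. Comparing with \eqref{defnu} and returning to physical units, we obtain the following result.

\begin{theorem}\label{thsv}
For every subcritical steady state of the horizontal Saint-Venant channel with $c_f>0$ and $Q^*>0$,
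\begin{equation}\label{taunu}
\tau=\frac{t_c}2\int_{Y_L}^{Y_0}(Y^4-Y_L^4)\,dY,\qquad
\nu=t_c^2\int_{Y_L}^{Y_0}(Y_0-Y)\big(Y^5-\Gamma(Y)^2\big)\,dY .
\end{equation}
Assumption (H) holds, and Theorem \ref{thmain} applies whenever $\nu\neq0$. \qed
\end{theorem}

The other two constants follow by differentiating the steady volume with respect to $H^*(L)$, and $\tau$ with respect to $Q^*$:
\[
A=\frac{H_c}{c_f}(Y_L^3-1)(Y_0-Y_L),\qquad
c=\frac1{Q^*}\Big(\frac{t_c\,(Y_0^4-Y_L^4)^2}{4(Y_0^3-1)}-3\tau\Big).
\]

A sufficient condition for $\nu>0$ is $\Gamma(Y_0)\ls Y_L^{5/2}$. At given depth and flow, it holds when $c_fL$ is small, because $\Gamma(Y_L)=Y_L$. For $c_fL$ large the term $\Gamma^2$ dominates, and $\nu<0$.

The first pool of the river simulated in \cite[Section 6]{BCH} has $L=5000$~m, $c_f=0.008$, $Q^*=2$~m$^2$/s and $H^*(L)=5$~m. This gives $Y_L\approx6.743$, $Y_0\approx6.913$, $\Gamma(Y_0)\approx115$ and $Y_L^{5/2}\approx118$. The example thus lies in the amplifying case, with
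\[
A\approx4.8\times10^3\ \text{m},\qquad \tau\approx312\ \text{s},\qquad \nu\approx2.1\times10^5\ \text{s}^2,\qquad c\approx143\ \text{s}^2/\text{m}^2 .
\]

\subsubsection*{The controller with fictitious friction}

The remedy proposed in \cite{BCH} is to run the ideal controller with a friction coefficient $\hat c_f>c_f$. In each pool, the copy has a constant downstream level and is driven by the measured inflow of that pool. Its outflow $\widehat Q$ determines the gate position $U=H^*(L)-(\widehat Q/c_g)^{2/3}$. The real gate obeys $Q=c_g(H-U)^{3/2}$.

\begin{theorem}\label{thfric}
In the setting of Theorem \ref{thsv}, let $\hat\tau$ be the value of $\tau$ for a friction $\hat c_f>c_f$, and let $\beta_L=\frac32(c_g^2Q^*)^{1/3}$. Then $\hat\tau>\tau$, and the transfer function $G_{\rm mod}$ from inflow to outflow of the linearized controlled pool satisfies
\[
|G_{\rm mod}(\mathrm i\omega)|=1+\Big(\nu+\frac{A(\hat\tau-\tau)}{\beta_L}\Big)\omega^2+O(\omega^4).
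\]
If $\nu\gs0$, then for every $\hat c_f>c_f$ the linearized cascade amplifies each sufficiently low nonzero frequency exponentially in $n$, and more strongly than under the ideal controller.
\end{theorem}

\begin{proof}
By \eqref{Y0} and \eqref{taunu},
\[
\tau=\frac{LH_c}{2Q^*}\;\frac{\int_{Y_L}^{Y_0}(Y^4-Y_L^4)\,dY}{\int_{Y_L}^{Y_0}(Y^3-1)\,dY}.
\]
The ratio of the integrands is increasing, since its derivative has the sign of $Y^4-4Y+3Y_L^4>0$. So $\tau$ increases with $Y_0$, and hence with $c_f$.

By the linear part of \eqref{exact}, the linearized pool satisfies $q_{\rm in}=q/G+\Upsilon h$, with $\Upsilon(s)=As+O(s^2)$. The linearized gate law is $q=\beta_Lh+\widehat Gq_{\rm in}$, where $\widehat G$ is the function $G$ for the friction $\hat c_f$. Eliminating $h$ gives
\[
G_{\rm mod}=G\,\frac{\beta_L+\Upsilon\widehat G}{\beta_L+\Upsilon G},\qquad
\log G_{\rm mod}=\log G-\frac{A(\hat\tau-\tau)}{\beta_L}s^2+O(s^3).
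\]
Taking the real part at $s=\mathrm i\omega$ proves the expansion. The gain of $n$ pools is $|G_{\rm mod}|^n$.
\end{proof}

With the value $\hat c_f=0.024$ used in \cite{BCH}, one finds $\hat\tau\approx856$~s, and the coefficient of $\omega^2$ is multiplied by about five. This is compatible with the improvement observed there for a pulse crossing two pools. It shows that the improvement does not extend to slow disturbances in a long linearized cascade.

\section{Conclusions}

We have quantified the conflict between constant levels and non-amplification of the flow in a long cascade of identical $2\times2$ nonlinear hyperbolic systems, for small classical solutions starting from steady state. Under assumption (H), the outcome is decided by the sign of one explicit constant $\nu$. For $\nu>0$, every admissible control uses at least the storage \eqref{Lambda}, up to $o(\e\sqrt n+\e^2n)$, and a causal feedforward controller achieves this value. For $\nu<0$, the necessary storage is negligible on that scale.

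Several questions remain open. The borderline case $\nu=0$ is not covered, and no rate is given for the remainder. The optimal controller assumes an exact model, and its robustness has not been studied. It would also be of interest to know whether the lower bound persists for solutions with shocks, and what replaces \eqref{Lambda} for floods of large amplitude.

\begin{thebibliography}{99}

\bibitem{BCH}
G.~Bastin, J.-M. Coron, and A.~Hayat.
Feedforward boundary control of $2\times2$ nonlinear hyperbolic systems with application to Saint-Venant equations.
{\em European Journal of Control}, 57, 2021. arXiv:2005.08755.

\bibitem{Cole}
J.D. Cole.
On a quasi-linear parabolic equation occurring in aerodynamics.
{\em Quarterly of Applied Mathematics}, 9, 1951.

\bibitem{FS}
A.~Farnam and A.~Sarlette.
Toward a comprehensive impossibility result for string stability.
{\em IEEE Transactions on Automatic Control}, 65, 2020.

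\bibitem{HHS}
A.~Hayat, Y.~Hu, and P.~Shang.
PI control for the cascade channels modeled by general Saint-Venant equations.
{\em IEEE Transactions on Automatic Control}, 69, 2024.

\bibitem{HW}
I.I. Hirschman and D.V. Widder.
{\em The Convolution Transform}. Princeton University Press, 1955.

\bibitem{Hopf}
E.~Hopf.
The partial differential equation $u_t+uu_x=\mu u_{xx}$.
{\em Communications on Pure and Applied Mathematics}, 3, 1950.

\bibitem{KTP}
I.~Karafyllis, D.~Theodosis, and M.~Papageorgiou.
Sufficient conditions for string stability.
Preprint, arXiv:2511.08027, 2025.

\bibitem{Kle}
V.~Kleme\v{s}.
Storage mass-curve analysis in a systems-analytic perspective.
{\em Water Resources Research}, 15(2), 1979.

\bibitem{LL}
R.~Latt\`es and J.-L. Lions.
{\em M\'ethode de quasi-r\'eversibilit\'e et applications}. Dunod, 1967.

\bibitem{LY}
T.-T. Li and W.-C. Yu.
{\em Boundary Value Problems for Quasilinear Hyperbolic Systems}.
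Duke University Mathematics Series V, 1985.

\bibitem{LCW}
Y.~Li, M.~Cantoni, and E.~Weyer.
On water-level error propagation in controlled irrigation channels.
In {\em Proceedings of the 44th IEEE Conference on Decision and Control and the European Control Conference}, 2005.

\bibitem{LW}
M.J. Lighthill and G.B. Whitham.
On kinematic waves. I. Flood movement in long rivers.
{\em Proceedings of the Royal Society of London A}, 229, 1955.

\bibitem{MB}
R.H. Middleton and J.H. Braslavsky.
String instability in classes of linear time invariant formation control with limited communication range.
{\em IEEE Transactions on Automatic Control}, 55, 2010.

\bibitem{Nash}
J.E. Nash.
The form of the instantaneous unit hydrograph.
{\em International Association of Scientific Hydrology}, Publication 45, 1957.

\bibitem{SPH}
P.~Seiler, A.~Pant, and K.~Hedrick.
Disturbance propagation in vehicle strings.
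{\em IEEE Transactions on Automatic Control}, 49, 2004.

\bibitem{SC}
L.~Soltanian and M.~Cantoni.
Decentralized string-stability analysis for heterogeneous cascades subject to load-matching requirements.
{\em Multidimensional Systems and Signal Processing}, 26, 2015.

\end{thebibliography}
\end{document}
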